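# Analysis of Sample Complexity for A\* with Parametric Heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that learning a $d$-dimensional heuristic ($d\ge2$) for A\* on $n$-vertex graphs with arbitrary nonnegative edge costs has worst-case pseudo-dimension $\Theta(d\log^2 n)$ if closed vertices are reopened, and $\Theta(dn)$ if they are not.

## 1. Introduction

A\* [1] is a best-first algorithm that finds paths in a weighted graph with the help of a heuristic, which is often learned from sample instances. Sakaue and Oki [2] studied how many samples this requires. They treated the heuristic as a table of $n$ numbers on a fixed vertex set and bounded the pseudo-dimension by $O(n^2\log n)$. They left open whether restricting the class of heuristics improves the bound, and how to treat heuristics computed from features of the instance.

These questions matter because $n$ is typically exponential in the description length of a state. For a class of dimension $d$, the argument of [2] gives $O(dn\log n)$, or $O(d\log(nC))$ if all costs are integers at most $C$. Futuhi and Sturtevant [3] treat neural heuristics, again with restricted edge costs. General bounds for tree search [4] grow polynomially with the size of the search tree. To our knowledge, no bound sublinear in $n$ was known for general costs, even with one parameter.

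In this paper we answer both questions with tight bounds. Standard A\*, which reopens vertices, can take exponentially many steps [5], yet its pseudo-dimension is $\Theta(d\log^2n)$. Without reopening it takes at most $n$ steps, yet its pseudo-dimension is $\Theta(dn)$. The upper bounds hold for every class of heuristics and every performance measure. The lower bounds hold for linear heuristics and solution quality.

Sections 2 and 3 give the background and notation. Section 4 constructs the hard graphs, Section 5 states the results, and Section 6 works through an example. The proofs are in Section 7. Section 8 concludes, and Section 9 treats weighted A\*.

## 2. Background

### A. A\* search

An *instance* $x$ consists of a simple directed graph on at most $n$ vertices numbered $1,2,\dots$, real costs $w(u,v)\ge0$, a start $s$, and a goal $t\ne s$ reachable from $s$. It may also carry side information, such as features. A *heuristic* assigns a real number $h(x,v)$ to each vertex of each instance. We write $h(v)$ when $x$ is fixed.

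A\* maintains values $g(v)$, initially $0$ at $s$ and $\infty$ elsewhere. Initially only $s$ is open. Each step selects the open vertex $u$ of least *priority* $g(u)+h(u)$. As in [2], ties go to the smaller vertex.

If $u=t$, the algorithm returns the path given by its parent pointers. Otherwise it closes and *expands* $u$. That is, for every edge $(u,v)$ with $g(u)+w(u,v)<g(v)$, it lowers $g(v)$ to this value, makes $u$ the parent of $v$, and makes $v$ open. This is A\* *with reopening*. A\* *without reopening* skips edges into closed vertices.

The *run* is the sequence of selected vertices. Together with the instance, it determines all values, lists and pointers. A *utility* is any function of the instance and the run with values in $[0,1]$. After scaling and truncation, examples are running time, memory, and *suboptimality*, the returned cost minus the optimal cost.

### B. Pseudo-dimension

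The pseudo-dimension $\mathrm{Pdim}(\mathcal F)$ of a real-valued class is the VC dimension of the functions $(z,c)\mapsto\mathbf 1[f(z)\ge c]$, $f\in\mathcal F$. If it is at most $d$, Sauer's lemma says that these functions realise at most $(em/d)^d$ patterns on any $m\ge d$ points.

For a $[0,1]$-valued class, $O((\mathrm{Pdim}(\mathcal F)+\log(1/\delta))/\varepsilon^2)$ independent samples estimate all expectations within $\varepsilon$, with probability $1-\delta$ [6]. This is the usual route to sample bounds for algorithm design [7].

## 3. Notation

Logarithms are to base 2 unless indicated. For a class $\mathcal H$ of heuristics and a fixed utility, $\mathcal U$ is the class of maps sending $x$ to the utility of the run under $h$, for $h\in\mathcal H$.

We say that $\mathcal H$ has *dimension at most $d$*, where $d\ge1$, if the functions
$$(x,u,v)\mapsto h(x,u)-h(x,v),\qquad h\in\mathcal H,$$
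have pseudo-dimension at most $d$. The class $\mathrm{Lin}_d$ consists of the heuristics $\langle\omega,\phi_x(v)\rangle$, $\omega\in\mathbb R^d$, where the features $\phi_x(v)\in\mathbb R^d$ are part of the instance. It has dimension at most $d$, since its differences form a vector space spanned by $d$ functions.

A class *separates* $N$ instances if, for every subset of them, some heuristic has suboptimality at most $1/3$ on the subset and exactly $1$ on the rest. Then $\mathrm{Pdim}(\mathcal U)\ge N$ for suboptimality truncated at $1$. Uniform convergence also needs more than $N/2$ samples. Indeed, under the uniform distribution on these instances, every sample of size at most $N/2$ admits a heuristic with empirical mean at most $1/3$ and true mean at least $1/2$.

## 4. Graph Construction

We use one family for each version of A\*. Both have a real parameter $\theta$.

**Toll chains.** A *gate* is a pair $(\ell,a)$, where $\ell$ is an affine function of $\theta$ and $a\ge0$ is a toll. A *chain* is a sequence of gates $(\ell_i,a_i)$, $1\le i\le G$. It acts on a register by
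$$X_0=0,\qquad X_i=X_{i-1}+a_i\,\mathbf 1[X_{i-1}>\ell_i(\theta)].$$
Gate $i$ *fires* if the indicator is $1$. We only use values of $\theta$ for which no tie $X_{i-1}=\ell_i(\theta)$ occurs.

Fix $M>3\sum_i a_i$. The graph of the chain is as follows.

- Its $2G+1$ vertices are $s=c_0,c_1,\dots,c_G=t$ and $q_1,\dots,q_G$.
- For every $i$, the edges $c_{i-1}\to q_i$ and $q_i\to c_i$ have cost $0$.
- For $i<G$, the edge $c_{i-1}\to c_i$ has cost $a_i$.
- The edge $s\to t$ has cost $M$.
- The heuristic is $h(c_i)=0$ and $h(q_i)=M-\ell_i(\theta)$.

**Ladders.** A ladder begins with an edge $s\to o_0$ of cost $8$. Stage $j\ge1$ has vertices $e_j,r_j,z_j,y_j,o_j$ and the following edges.

| Edge | Cost |
|---|---|
| $o_{j-1}\to e_j$ | $0$ |
| $e_j\to z_j$ | $3$ |
| $s\to r_j$ | $8j-2-2^{-j}$ |
| $r_j\to z_j$ | $8+2^{-j}$ |
| $z_j\to o_j$ | $5+2^{-j}$ |
| $o_{j-1}\to y_j$ | $7$ |
| $y_j\to o_j$ | $1$ |

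The ladder $\mathcal L(p)$ consists of stages $1,\dots,p$, with $y_p,o_p$ deleted and $t=z_p$. It has $5p$ vertices. The heuristic is $\theta\phi$, where $\phi(e_j)=3$, $\phi(r_j)=4$, $\phi(y_j)=1$, and $\phi=0$ elsewhere. Note that $\phi$ is *consistent*: $\phi(t)=0$ and $\phi(u)\le w(u,v)+\phi(v)$ on every edge.

## 5. A\* with Parametric Heuristics

We shall prove that, for every class of dimension at most $d$ and every utility,
$$\mathrm{Pdim}(\mathcal U)=O(d\log^2n)\quad\text{with reopening},\tag{1}$$
$$\mathrm{Pdim}(\mathcal U)=O(dn)\quad\text{without reopening}.\tag{2}$$
The class $\mathrm{Lin}_d$ attains (1) for every $d\ge2$, and (2) for every $d\ge1$.

For example, ReLU networks with $W$ weights and $K$ layers have pseudo-dimension $O(WK\log W)$ [8]. The difference of two evaluations is computed by a network with $O(W)$ weights and at most $K+1$ layers. So (1) gives $O(WK\log W\log^2n)$ for neural heuristics, whatever the edge costs.

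Several ingredients of the proofs have precedents. Dechter and Pearl [9] analyse best-first search through the largest priority along a path. Splitting paths at their midpoint is Gusfield's method for parametric shortest paths [10], whose $n^{O(\log n)}$ bound was matched by Carstensen [11]. Counting patterns in rounds and extracting bits from a parameter are standard for neural networks [12]. The recursion in Lemma 7.9 uses a smaller copy, a sign-reversed smaller copy, and $k-1$ further steps. This pattern appears in the policy iteration lower bound of Consul et al. [13], which extends that of Melekopoglou and Condon [14].

## 6. Example

Let $\theta=0.b_1b_2b_3$ in decimal, with each $b_i\in\{0,1\}$. To read $b_3$, a chain first makes its register track the prefix $0.b_1b_2$. The difficulty is that a gate only charges registers that are already above its line.

The chain below therefore gives $b_1$ a negative coefficient, uses this to expose $b_2$, and then reverses the coefficient of $b_1$. Its gates are
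$$(\theta-0.05,\ 0.1),\qquad(0.105-\theta,\ 0.01),\qquad(0.15-2\theta,\ 0.2).$$
For either value of $b_3$, the register evolves as follows.

| $b_1b_2$ | $X_1$ | $X_2$ | $X_3$ |
|---|---|---|---|
| 00 | 0.10 | 0.10 | 0.10 |
| 01 | 0.10 | 0.11 | 0.11 |
| 10 | 0 | 0 | 0.20 |
| 11 | 0 | 0.01 | 0.21 |

Now $X_3-\theta=0.1-0.001b_3$. A fourth gate with line $\theta+0.0995$ fires exactly when $b_3=0$.

## 7. Proof

For the upper bounds, we encode tie-breaking by replacing $h(v)$ with $h(v)+v\iota$, where $\iota$ is a formal positive infinitesimal. Values are compared by their real parts first, and then by their coefficients of $\iota$. Distinct vertices never tie, and a value $c+h(v)$ with real $c$ determines $v$.

A *query* asks whether $c+h(u)<h(v)$, for a real $c$ and $u\ne v$. In terms of the original heuristic, it is a test $h(u')-h(v')\ge c'$ or the negation of one. An *$(r,q)$-protocol* asks $r$ rounds of at most $q$ queries each. The queries of a round depend only on the instance and the answers in earlier rounds. Together, the answers must determine the run.

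**Lemma 7.1.** If every instance has an $(r,q)$-protocol, then $\mathrm{Pdim}(\mathcal U)\le2dr\log(2erq)$.

*Proof.* Suppose $N\ge d$ instances are shattered, and run their protocols side by side. Given the earlier answers, a round consists of at most $Nq$ fixed queries. By Sauer's lemma it has at most $(eNq/d)^d$ outcomes. Hence $2^N\le(eNq/d)^{dr}$.

With $y=N/d$, this reads $y\le r\log(eq)+r\log y$. Since $\log(y/2r)\le y/2r$, we have $r\log y\le y/2+r\log(2r)$. The bound follows. ∎

### A. Upper bound with reopening

Fix an instance. In a walk $(v_0,\dots,v_m)$, the *height* of position $i\ge1$ is the cost of the first $i$ edges plus $h(v_i)$. The *peak* of the walk is its largest height. The walk is *low* if its peak is less than $h(v_0)$. A low walk never returns to $v_0$.

For $u\ne v$, consider the walks from $u$ to $v$ with at most $m$ edges, and define:

- $B_m(u,v)$, their least peak;
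- $T_m(u,v)=\max\{h(u),B_m(u,v)\}$;
- $L_m(u,v)$, the least cost of a low one;
- $R_m(u,v)$, the statement that a low one exists, that is, $B_m(u,v)<h(u)$.

Empty minima are $\infty$. Put $T_m(v,v)=h(v)$ and $L_m(v,v)=0$. Deleting a closed subwalk does not raise the peak, so $B_n(u,v)$ is the least peak over all walks from $u$ to $v$.

**Lemma 7.2.** The instance and the truth values of $R_1,\dots,R_m$ determine the following for all $i\le m$:

(a) every number $L_i(u,v)$;

(b) for every $B_i(u,v)$ and every $T_i(u,v)$, constants $C_y\in[0,\infty]$ such that this quantity equals $\min_y(C_y+h(y))$.

*Proof.* We use induction on $i$. The cases $i=0$ and $u=v$ are immediate.

(a) If $R_i(u,v)$ fails, then $L_i(u,v)=\infty$. If it holds, we claim that
$$L_i(u,v)=\min_{p:\,p\to v}\big(L_{i-1}(u,p)+w(p,v)\big).$$
Removing the last edge of a cheapest low walk proves "$\ge$". Now take a walk attaining the right side. Its heights before the last are below $h(u)$. Its last height is at most $L_i(u,v)+h(v)<h(u)$. So it is low, which proves "$\le$".

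(b) Splitting off the first edge gives
$$B_i(u,v)=\min_{p:\,u\to p}\big(w(u,p)+T_{i-1}(p,v)\big),$$
which has the required form by induction. Finally, $T_i(u,v)$ equals $h(u)$ if $R_i(u,v)$ holds, and $B_i(u,v)$ otherwise. ∎

**Lemma 7.3.** All of $R_1,\dots,R_n$ can be determined in $1+\lceil\log n\rceil$ rounds of at most $n^4$ queries.

*Proof.* One query per edge determines $R_1$. Suppose $R_1,\dots,R_m$ are known, and let $m<i\le\min(2m,n)$. Then
$$R_i(u,v)\iff\min_{p\ne u}\big(L_m(u,p)+T_{i-m}(p,v)\big)<h(u).\tag{3}$$
For the forward direction, cut a low walk after $m$ edges, or at its end if it is shorter. For the converse, concatenate walks attaining the two terms. The first walk is low, and the inequality bounds all heights from $p$ onwards.

By Lemma 7.2, the minimum in (3) equals $\min_y(C_y+h(y))$ for known constants $C_y\ge0$. The term $y=u$ cannot be below $h(u)$, so fewer than $n$ queries decide (3). There are at most $n^3$ triples $(i,u,v)$, and we ask all their queries in one round. Each round thus doubles $m$ until it reaches $n$. ∎

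For $u\ne v$, let $D(u,v)$ be the constant $C_v$ in the expression for $B_n(u,v)$ given by Lemma 7.2. It is known after the rounds of Lemma 7.3. We show that the whole run is assembled from these numbers.

Let $v_k$ be the vertex selected at step $k$, let $\gamma_k$ be its $g$-value at that time, and let $F_k=\gamma_k+h(v_k)$. By convention, set $F_1=\infty$.

**Lemma 7.4.** Let $k>1$, and let $j<k$ be the last step with $F_j>F_k$. Then $v_j\ne v_k$ and
$$\gamma_k=\gamma_j+D(v_j,v_k).$$

*Proof.* Every step $i$ with $j<i\le k$ has $F_i\le F_k<F_j$. The value $\gamma_i$ was assigned to $v_i$ during some earlier step, and $v_i$ remained open with this value until step $i$. That earlier step cannot precede $j$, since A\* would then have preferred $v_i$ to $v_j$ at step $j$.

Tracing assignments backwards from step $k$ therefore leads to step $j$. This gives a walk from $v_j$ to $v_k$ with cost $\gamma_k-\gamma_j\ge0$. Its heights have the form $F_i-\gamma_j$ with $j<i\le k$, so its peak is $F_k-\gamma_j$. A vertex can be selected again only with a smaller $g$-value, so $v_j\ne v_k$.

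Suppose another walk $(v_j=p_0,p_1,\dots,p_m=v_k)$ has a smaller peak. Let $W_i$ be the cost of its first $i$ edges. We claim that $g(p_i)\le\gamma_j+W_i$ at the start of step $k$, for all $i\ge1$. For $i=1$ this follows from the expansion at step $j$.

If the claim holds for $i$, then $p_i$ has priority below $F_k$, so it is closed. With reopening, a closed vertex has been expanded with its current $g$-value. This proves the claim for $i+1$. At $i=m$ we find that $v_k$ has priority below $F_k$, a contradiction.

Hence $B_n(v_j,v_k)=(\gamma_k-\gamma_j)+h(v_k)$. Comparing coefficients of $\iota$, the minimum in Lemma 7.2(b) is attained at $y=v_k$. Therefore $D(v_j,v_k)=\gamma_k-\gamma_j$. ∎

**Lemma 7.5.** One further round of at most $n^3$ queries determines the run.

*Proof.* For each $u$, compare all pairs in the list consisting of $h(u)$ and the finite values $D(u,v)+h(v)$, $v\ne u$.

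Let $h$ and $h'$ give the same answers in all rounds, so that they have the same $D$. Suppose their runs agree before step $k>1$. They then have the same open vertices and $g$-values. Let them select $v$ and $v'$ at step $k$, and let $j$ and $j'$ be the respective indices from Lemma 7.4. Primes denote quantities under $h'$.

We have $g(v)=\gamma_j+D(v_j,v)$. If $j>1$, the inequality $F_k<F_j$ says that $D(v_j,v)+h(v)<h(v_j)$. This comparison was queried, so it also holds for $h'$. Consequently
$$F'_k\le g(v)+h'(v)<F'_j,$$
and so $j'\ge j$. This conclusion is trivial when $j=1$. By symmetry, $j=j'$.

Thus $g(v)=\gamma_j+D(v_j,v)$ and $g(v')=\gamma_j+D(v_j,v')$. If $v\ne v'$, their priorities were compared in the list for $v_j$, and both heuristics prefer the same one. This is a contradiction, so the runs agree at step $k$. ∎

**Theorem 7.6.** With reopening, $\mathrm{Pdim}(\mathcal U)=O(d\log^2n)$.

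*Proof.* By Lemmas 7.3 and 7.5, Lemma 7.1 applies with $r=\lceil\log n\rceil+2$ and $q=n^4$. ∎

### B. Lower bound with reopening

**Lemma 7.7.** On the graph of a chain without ties, A\* with reopening has suboptimality $M$ if the last gate fires, and at most $M/3$ otherwise.

*Proof.* The optimal cost is $0$. After the first step, $t$ is open with priority at most $M$, so no vertex of larger priority is selected.

We first show by induction that $g(c_i)\ge X_i$ at all times, for $i<G$. If gate $i$ does not fire, this follows from $X_i=X_{i-1}$. If it fires, the priority of $q_i$ is always at least $X_{i-1}+M-\ell_i(\theta)>M$. Then $q_i$ is never expanded, and $c_i$ is reached only through its toll edge. By the same calculation, if the last gate fires then $q_G$ is never expanded, and A\* returns the edge $s\to t$.

Now suppose that the last gate does not fire, but $t$ is selected with $g(t)=M$. At that moment every vertex of priority below $M$ is closed, and has been expanded with its current value.

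Assume $g(c_{i-1})\le X_{i-1}$, which holds for $i=1$. Then $c_{i-1}$ is closed. If gate $i$ fires, then $i<G$ and the toll edge gives $g(c_i)\le X_i$. Otherwise $q_i$ has priority below $M$ and is closed, which again gives $g(c_i)\le X_i$. By induction $g(t)\le X_G<M$, a contradiction.

The returned path therefore avoids the edge $s\to t$, and costs at most $\sum_i a_i\le M/3$. ∎

Fix an integer $J\ge1$. Put $S=J+1$ and $\beta=1/(9S)$. For $b\in\{0,1\}^{J^2}$, let
$$\theta_b=\sum_i b_i\beta^i.$$
A chain has *profile* $\sigma\in\{-S,\dots,S\}^{J^2}$ if there is a constant $\kappa$ such that, for every $b$, it runs on $\theta_b$ without ties and ends with register
$$X=\kappa+\sum_i\sigma_i b_i\beta^i.$$
The empty chain has profile $0$. The next lemma pushes the coefficients of one block away from the common coefficient of all earlier bits.

**Lemma 7.8.** Let $I=\{p+1,\dots,p'\}$ with $0\le p<p'\le J^2$, let $\eta=\pm1$, and let $|\alpha|\le S$. Suppose a chain has a profile equal to $\alpha$ on $\{1,\dots,p\}$ and to $\alpha+\eta$ on $I$. Let $\lambda\ge1$ be an integer with $|\alpha+\eta+\lambda\eta|\le S$. By appending $2^{|I|}-1$ gates, we can add $\lambda\eta$ to the profile on $I$ and leave the other entries unchanged.

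*Proof.* Write $X-\alpha\theta_b-\kappa=Y+E$, where
$$Y=\eta\sum_{i\in I}b_i\beta^i,\qquad |E|\le2S\sum_{i>p'}\beta^i\le4S\beta^{p'+1}<\tfrac12\beta^{p'}.$$
Let $Y_0<\dots<Y_{k-1}$ be the $k=2^{|I|}$ possible values of $Y$. They are integer multiples of $\beta^{p'}$, so consecutive values differ by at least $\beta^{p'}$. For $i=k-1,k-2,\dots,1$, in this order, append the gate with
$$\ell(\theta)=\alpha\theta+\kappa+\tfrac12(Y_{i-1}+Y_i),\qquad a=\lambda(Y_i-Y_{i-1}).$$

Suppose $Y=Y_m$. The register is strictly below the lines with $i>m$, so these gates leave it unchanged. It is strictly above the lines with $i\le m$, and stays so because tolls only increase it. The total toll is $\lambda(Y-Y_0)$, which changes the profile as claimed. ∎

**Lemma 7.9 (Recursion).** Let $I_1,\dots,I_j$ be consecutive blocks of indices, starting at $1$, each of size at most $J$. Suppose a chain has a profile equal to $\alpha$ on their union. Let $\alpha'\ne\alpha$ be an integer, with $|\alpha|,|\alpha'|\le S-j$. By appending at most $(2^J-1)(2^j-1)$ gates, we can change these entries to $\alpha'$ and leave the others unchanged.

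*Proof.* There is nothing to do for $j=0$. For $j\ge1$, let $\eta$ be the sign of $\alpha'-\alpha$, and proceed in three phases.

1. By induction, move $I_1,\dots,I_{j-1}$ in the opposite direction, from $\alpha$ to $\alpha-\eta$.
2. Move $I_j$ from $\alpha$ to $\alpha'$ by Lemma 7.8, with $\alpha-\eta$ in place of $\alpha$ and $\lambda=|\alpha'-\alpha|$.
3. By induction, move $I_1,\dots,I_{j-1}$ from $\alpha-\eta$ to $\alpha'$.

Both inductive calls are valid because $|\alpha-\eta|\le S-(j-1)$. The number of gates satisfies $G_0=0$ and $G_j\le2G_{j-1}+2^J-1$, which gives the bound. ∎

**Theorem 7.10.** Let $d\ge2$, $n\ge9$ and $J=\lfloor\log_4((n-1)/2)\rfloor$. With reopening, $\mathrm{Lin}_d$ separates $(d-1)J^2=\Omega(d\log^2n)$ instances.

*Proof.* Fix $1\le p\le J^2$. Split $\{1,\dots,p-1\}$ into at most $J$ consecutive blocks of size at most $J$. Starting from the empty chain, use Lemma 7.9 to move these blocks from $0$ to $1$. Then
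$$X-\theta_b-\kappa=-b_p\beta^p-\sum_{i>p}b_i\beta^i,$$
and the last sum lies in $[0,\beta^p/2)$. Append a gate with line $\theta+\kappa-\beta^p/2$ and toll $0$. It has no tie, and it fires exactly when $b_p=0$. The chain has at most $(2^J-1)^2+1\le4^J$ gates, so its graph has at most $n$ vertices.

The heuristic on this graph has the form $h_0+\theta h_1$. For each $i\in\{2,\dots,d\}$, form an instance $x_{i,p}$ whose first feature is $h_0$, whose $i$th feature is $h_1$, and whose other features vanish. Divide its costs and features by its value of $M$. This does not change any run.

Given bit strings $b^{(2)},\dots,b^{(d)}$, take $\omega=(1,\theta_{b^{(2)}},\dots,\theta_{b^{(d)}})$. By Lemma 7.7, the suboptimality on $x_{i,p}$ is at most $1/3$ if $b^{(i)}_p=1$, and is $1$ otherwise. ∎

### C. Without reopening

The first lemma is a familiar property of label-correcting shortest path algorithms.

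**Lemma 7.11.** Every finite value taken by $g(v)$ is the distance from $s$ to $v$ in some induced subgraph.

*Proof.* Trace the value back through the expansions that produced it. This gives a path $s=p_0,\dots,p_m=v$ with prefix costs $W_i$. For $i<m$, the vertex $p_i$ was expanded with value $W_i$ and assigned $W_{i+1}$ to $p_{i+1}$.

We claim that $W_j\le W_i+w(p_i,p_j)$ for every edge between these vertices. This is clear for $j\le i+1$. For $j>i+1$, the vertex $p_j$ was updated after the expansion of $p_i$, so it was not closed at that expansion. Its value was at most $W_i+w(p_i,p_j)$ from then on, which proves the claim.

Summing these inequalities, every path from $s$ to $v$ within $\{p_0,\dots,p_m\}$ costs at least $W_m$. ∎

For $b\in\{0,1\}^m$, now put
$$\pi_j=\sum_{i\le j}b_i2^{-i},\qquad\theta=2+\pi_m+2^{-m-1}\in(2,3).$$
Then $\theta-2-\pi_{j-1}-2^{-j}$ is positive if $b_j=1$, and negative if $b_j=0$.

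**Lemma 7.12.** For $p\le m$, A\* without reopening on $\mathcal L(p)$ has suboptimality $\pi_{p-1}<1$ if $b_p=1$, and $3$ if $b_p=0$.

*Proof.* We show by induction on $j\le p$ that $o_{j-1}$ is expanded with value $8j+\pi_{j-1}$, before any $r_i$ with $i\ge j$. For $j=1$ this holds because $o_0$ has priority $8$ and every $r_i$ has priority above $13$.

Assume the claim for $j$. Vertices of earlier stages can no longer affect stage $j$, since $o_{j-1}$ is closed. Write $\pi=\pi_{j-1}$, and subtract $8j$ from all values and priorities. The priorities of $e_j$, $r_j$ and (if $j<p$) $y_j$ are
$$f_e=\pi+3\theta,\qquad f_r=4\theta-2-2^{-j},\qquad f_y=\pi+7+\theta.$$
We have $6<f_e<f_y<11$. Also, $f_e<f_r$ if $b_j=1$, and $f_r<f_e$ if $b_j=0$.

Let $j<p$. Until $o_j$ is expanded, one of $y_j,o_j$ is open with priority below $11$. Every $r_i$ with $i>j$ has priority above $13$, so it waits.

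*Case $b_j=1$.* The first vertex selected in the stage is $e_j$. The next is $z_j$, with value $\pi+3$. This gives $o_j$ the priority $\pi+8+2^{-j}<f_y$. So $o_j$ is expanded with this value before $y_j$ can improve it.

*Case $b_j=0$.* The first vertex selected in the stage is $r_j$. It gives $z_j$ the priority $6<f_e$, so $z_j$ is closed with value $6$, and $e_j$ cannot improve it later. The expansion of $z_j$ gives $o_j$ the priority $11+2^{-j}>f_y$. Hence $y_j$ is expanded before $o_j$, and lowers its value to $\pi+8$.

In both cases $o_j$ is expanded with actual value $8(j+1)+\pi_j$, which completes the induction.

In stage $p$, the same two cases show that $t=z_p$ is selected with actual value $8p+3+\pi_{p-1}$ if $b_p=1$, and $8p+6$ otherwise. The distance from $s$ to $o_{j-1}$ is $8j$, attained through the vertices $y_i$. So the optimal cost is $8p+3$. ∎

**Theorem 7.13.** Without reopening, $\mathrm{Pdim}(\mathcal U)=O(dn)$. Moreover, $\mathrm{Lin}_d$ separates $d\lfloor n/5\rfloor$ instances in which every feature is a consistent heuristic.

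*Proof.* By Lemma 7.11, each $g(v)$ has at most $2^n$ possible finite values, and this list depends only on the instance. One round of at most $n^24^n$ queries therefore compares all possible priorities of distinct vertices. Lemma 7.1 gives the upper bound.

For the lower bound, let $m=\lfloor n/5\rfloor$. For $i\le d$ and $p\le m$, take $\mathcal L(p)$ with $i$th feature $\phi$ and all other features zero. Divide costs and features by $3$. Each coordinate $\omega_i\in(2,3)$ encodes its own string of $m$ bits, and Lemma 7.12 shows that these $dm$ instances are separated. ∎

## 8. Conclusion

We determined, up to constant factors, the worst-case pseudo-dimension of A\* with a $d$-dimensional class of heuristics and arbitrary nonnegative costs. With reopening, $O(\log n)$ rounds of comparisons determine the run, so polynomially many samples suffice on exponentially large state spaces. Without reopening, uniform convergence can require a number of samples proportional to $d$ times the number of states.

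Our lower bound with reopening uses inadmissible heuristics, as it must for suboptimality. We leave open whether the factor $\log^2n$ is also needed for the running time under admissible heuristics. We have not addressed the computational cost of finding a good heuristic.

## 9. Additional Result

Weighted A\* [15] uses the heuristic $\theta\phi$, where $\phi$ is given and only the weight $\theta>0$ is tuned. The two versions of the algorithm already differ exponentially here.

**Theorem 9.1.** For weighted A\* with reopening, the run on any instance is constant on each of at most $(n^3+1)^2$ intervals that partition the weights, and $\mathrm{Pdim}(\mathcal U)=O(\log n)$. Without reopening, the worst-case pseudo-dimension is $\Theta(n)$, even for consistent $\phi$ and $\theta\in(2,3)$.

*Proof.* The second claim is the case $d=1$ of Theorem 7.13 and its proof.

For the first, a walk from $u$ is low exactly when each later vertex $v$, reached at prefix cost $W\ge0$, satisfies $\theta(\phi(u)-\phi(v))\ge W$. Whether this inequality must be strict depends only on the numbering of $u$ and $v$. If it holds for some $\theta>0$, it holds for all larger $\theta$.

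Each of the at most $n^3$ statements $R_i(u,v)$ therefore changes at most once as $\theta$ grows. This gives at most $n^3+1$ intervals on which all these statements, and hence $D$, are fixed. Within each interval, each of the at most $n^3$ queries of Lemma 7.5 changes its answer at most once. This proves the bound on the number of intervals.

Finally, $N$ instances give at most $N(n^3+1)^2$ tuples of runs. Shattering them requires $2^N\le N(n^3+1)^2$, so $N=O(\log n)$. ∎
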